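\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Cnt}{\mathrm{Cnt}}
\newcommand{\mult}{\mathrm{mult}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ECH}{\textup{\texttt{ECH}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

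\title{Tractable Feature Attribution Is Black-Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some feature attribution methods only evaluate the model, while others read its parameters.
For decision trees, reading the parameters yields an exponential speed-up, and much effort has gone into obtaining the same for neural networks.
We determine when this is possible for deep ReLU networks, for all attributions that depend linearly on the function computed by the network.
Every such attribution that can be computed to arbitrary precision in polynomial time is a weighted sum of polynomially many model evaluations, at points chosen without seeing the weights.
This holds if and only if counting the satisfying assignments of a Boolean circuit takes circuits of exponential size, so the complexity assumption cannot be weakened.
No continuity of the attribution is required.
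The proof rests on a single system of hat functions that represents all networks of a given size exactly, and whose exponentially long sums are again small networks.
We then characterize the measure-based attributions that have a tractable closed form, classify the tractable methods that satisfy the classical axioms, and extend the result to attributions that are polynomial in the model.
\end{abstract}

\section{Introduction}

Feature attribution explains a prediction by giving a score to each input feature.
The available methods fall into two families.
Black-box methods, such as LIME~\cite{lime} and KernelSHAP~\cite{shap}, evaluate the model on perturbed inputs and combine the results.
White-box methods, such as LRP~\cite{lrp} and DeepLIFT~\cite{deeplift}, use its architecture and weights.
The promise of the second family is to compute exactly what the first can only estimate.
For decision trees this promise is kept: TreeSHAP~\cite{treeshap} obtains in polynomial time a quantity that involves $2^d$ model values.

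For neural networks the situation is unresolved.
Propagation rules are fast, but they may explain two implementations of the same function differently~\cite{ig}.
Taimeskhanov and Garreau~\cite{tg} start from the function instead.
They show that a linear and continuous attribution is an integral of the model against a measure, and they evaluate this integral on a ReLU network as a sum over its linear regions.
This gives an infinite-dimensional space of methods, each with a closed form in the weights, but the sum can have exponentially many terms.
One would like to know which of these methods can be computed, and whether any of them profits from access to the weights.

We answer both questions, for continuous and discontinuous attributions alike.
As in~\cite{tg}, we decompose the model into elementary functions and look at their attributions.
The new observation is that a fast algorithm leaves room for only a few non-negligible ones.
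We make three \textbf{main contributions}:
\begin{itemize}
\item We construct atoms that represent every ReLU network of a given size exactly and can be recombined efficiently (Th.~\ref{th:atoms}).
\item We prove that efficient linear attributions are short sums of model evaluations (Th.~\ref{th:heavy}), and that this statement is equivalent to the exponential hardness of counting (Th.~\ref{th:main}).
\item We identify the tractable measures (Cor.~\ref{cor:measures}) and the tractable axiomatic methods (Cor.~\ref{cor:paths}), convert white-box algorithms into black-box ones (Cor.~\ref{cor:extract}), and relax linearity (Th.~\ref{th:poly}).
\end{itemize}
The atoms are built in Appendix~\ref{app:atoms}. The remaining proofs are in Appendix~\ref{app:proofs}.

\subsection{Related work}

\textbf{Representation of feature attributions.}
Friedman~\cite{friedman} represents additive cost-sharing rules as mixtures of path methods.
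This result was brought to machine learning in~\cite{ig}, and its hypotheses were examined in~\cite{lundstrom}.
Many existing methods are unified through feature removal in~\cite{covert}, and through integration in~\cite{tg}.
These representations do not take the cost of computation into account.

\textbf{Complexity of feature attribution.}
The complexity of SHAP is known for many model classes~\cite{vdb,arenas,marzouk}.
Barcel\'o, Cominetti and Morgado~\cite{bcm} ask which attribution methods are tractable, and study power indices whose computation is equivalent to that of an expectation.
Integrated Gradients can be computed exactly by listing the linear pieces along a segment~\cite{exactline}, and it reduces to one gradient for bias-free networks with a zero baseline~\cite{hesse}.
Each of these works starts from a formula or a parametrized family of formulas.
We consider all linear attributions at once.

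\textbf{White-box and black-box computation.}
Barak et al.~\cite{barak} asked whether the description of a Boolean circuit helps to decide properties of the function it computes.
The closest work to ours is that of Impagliazzo, Kabanets, Kolokolova, McKenzie and Romani~\cite{ikkmr}.
They show that an easy property which is highly sensitive at a simple function gives a subexponential algorithm for circuit satisfiability.
We borrow their idea of planting a hard instance on the inputs that matter.
Our setting adds real inputs, real outputs and approximation errors, and our reduction is from counting, which is what makes a converse possible.

\textbf{Exact representation by ReLU networks.}
Whether efficiently computable piecewise linear functions have small exact networks was asked in~\cite{hs,hl}.
Positive results have appeared recently; see~\cite{virtual} and the references there.
Lemma~\ref{lem:synth} is a result of this kind, and we claim no novelty for it.
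We prove it because we need the inner structure of the network.
Hat functions on unimodular triangulations are used in~\cite{mundici}, and unimodular subdivisions by short vectors are studied in~\cite{bruns}.
What is new in Th.~\ref{th:atoms} is that one triangulation serves all small networks and can be navigated in polynomial time.

\section{Limitations of the integral representation}

We first recall the axioms, and then show that continuity and sparsity are independent requirements.

\subsection{Existing axioms}

A \emph{network} on $[0,1]^d$ is a list of neurons followed by an affine output.
Each neuron applies $t\mapsto t_+=\max(t,0)$ to an affine combination of the inputs and the earlier neurons.
All coefficients are fractions written in binary, and the \emph{size} of the network is the number of bits in its description.
Layered networks give the same model up to a polynomial change of size.
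For $n\ge d$, let $\Net_n$ be the set of functions computed by networks of size at most $n$, and let $\F=\bigcup_n\Net_n$.

\begin{definition}[Feature attribution]
A feature attribution $\phi$ assigns a vector $\phi(x,f)\in\R^d$ to every dimension $d$, every rational point $x\in[0,1]^d$ and every $f\in\F$.
\end{definition}

The second argument is a function, so two networks that compute the same function receive the same scores.
This is the implementation invariance axiom of~\cite{ig}.

\begin{definition}[Linearity, Completeness, Sensitivity~\cite{ig,tg}]
Fix in each dimension a rational baseline $x'\in[0,1]^d$ with $\poly(d)$ bits. An attribution $\phi$ is
\begin{itemize}
\item \texttt{linear} if $\phi(x,f+\lambda g)=\phi(x,f)+\lambda\phi(x,g)$ for all $\lambda\in\Q$;
\item \texttt{complete} if $\sum_j\phi(x,f)_j=f(x)-f(x')$;
\item \texttt{sensitive} if $\phi(x,f)_j=0$ whenever $f$ does not depend on coordinate $j$.
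\end{itemize}
\end{definition}

The framework of~\cite{tg} keeps \texttt{Linearity} and adds continuity of $f\mapsto\phi(x,f)$ in the supremum norm, called \texttt{FSC}.
The Riesz--Markov theorem then provides signed measures such that
\begin{equation}\label{eq:riesz}
\phi(x,f)_j=\int_{[0,1]^d}f\,\mathrm{d}\mu_{j,x}\,.
\end{equation}

\subsection{Efficient and sparse attributions}

In the next two definitions, $n\ge d$ and $b\ge1$ are arbitrary, $x$ has at most $n$ bits, and the polynomials depend only on $\phi$.

\begin{definition}[Efficiency]
An attribution $\phi$ is \texttt{efficient} if, for all $d,n,b,x,j$, some Boolean circuit of size $\poly(n+b)$ maps every network of size at most $n$ to a rational number within $2^{-b}$ of $\phi(x,f)_j$, where $f$ is the function computed by the network.
\end{definition}

The circuit sees all the weights.
Any algorithm that runs in time $\poly(n+b)$ gives such circuits, including a randomized one (amplify its success probability and fix its coins).

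\begin{definition}[Sparsity]
An attribution $\phi$ is \texttt{sparse} if, for all $d,n,b,x,j$, there are rational nodes $p_i\in[0,1]^d$ and rational weights $w_i$, with $\poly(n+b)$ bits in total, such that
\[
\forall f\in\Net_n,\qquad\Big|\phi(x,f)_j-\sum_iw_if(p_i)\Big|\le2^{-b}\,.
\]
\end{definition}

In other words, a \texttt{sparse} method is a non-adaptive perturbation method that needs to know only a bound on the size of the model.
Every \texttt{sparse} attribution is \texttt{efficient}.

\begin{proposition}[Continuity is unrelated to sparsity]\label{prop:examples}
The gradient, defined by one-sided partial derivatives, is \texttt{linear} and \texttt{sparse} but not \texttt{FSC}.
The Shapley value with baseline $0$ is \texttt{linear} and \texttt{FSC} but not \texttt{sparse}.
\end{proposition}

Thus Eq.~\eqref{eq:riesz} leaves out the most common white-box method.
A result about all white-box methods cannot assume continuity.

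\section{Our approach: from atomic to sparse attribution}

\subsection{Warm-up: one input feature}\label{sec:warm}

We begin with an informal account of the case $d=1$.
Write $\Lambda=\phi(x,\cdot)_1$.

\textbf{First step (Atoms).}
The breakpoints of a function in $\Net_n$ are fractions with denominator at most $2^{n+1}$.
Let $h_p$ be the piecewise affine hat function that equals $1$ at one such fraction $p$ and $0$ at the others.
Then $f=\sum_pf(p)h_p$ exactly, so $\Lambda(f)=\sum_pf(p)\Lambda(h_p)$.
No limit is taken, but the sum is exponentially long.

\textbf{Second step (Buckets).}
Suppose that very many atomic attributions $\Lambda(h_p)$ are large.
Hash the nodes into $2^k$ buckets, and add up the hats in each bucket with signs chosen to avoid cancellation.
This produces functions $g_z$, for $z\in\{0,1\}^k$, with $\Lambda(g_z)\neq0$.

\textbf{Last step (Counting).}
Given a Boolean circuit $\psi$ with $k$ inputs, consider the model
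\[
g=\sum_{z\in\{0,1\}^k}\frac{\psi(z)}{\Lambda(g_z)}\,g_z\,,\qquad\text{for which}\qquad\Lambda(g)=\sum_z\psi(z)\,.
\]
At any input at most two hats are active, and the denominators $\Lambda(g_z)$ can be obtained by running the attribution algorithm \emph{inside} the model.
So $g$ is, up to rounding, a small network, and explaining it counts the solutions of $\psi$.
If counting is hard, $2^k$ must be small.

\subsection{A representation theorem without continuity}\label{sec:atoms}

The first step is the difficult one when $d$ is large.
A regular grid does not work, since the kinks of the model cross its cells and a discontinuous attribution may depend precisely on those kinks.
The cells must follow all possible kinks at once, and we must still be able to find the cell of a given point.
The slopes of the hats must also share a short denominator, as the slopes of any small network do.

\begin{theorem}[Universal atoms]\label{th:atoms}
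For all $n\ge d$, there are a set of labels $V\subset\{0,1\}^\ell$ with $\ell=\poly(n)$ and functions $h_u:[0,1]^d\to[0,1]$, $u\in V$, with the following properties.
Each label $u$ encodes a rational node $p_u\in[0,1]^d$ and its least common denominator $q_u$, and:
\begin{enumerate}
\item[(i)] $\sum_uh_u=1$, and $h_u(y)>0$ implies $\norm{y-p_u}_\infty\le2^{-n}$;
\item[(ii)] every $f\in\Net_n$ satisfies $f=\sum_uf(p_u)h_u$;
\item[(iii)] given an integer $\Delta\ge1$ and a Boolean circuit that maps each $u\in V$ to an integer $\Delta q_uc(u)$, one can construct in polynomial time a network that computes $\sum_uc(u)h_u$ exactly.
\end{enumerate}
The time in (iii) is polynomial in $n$, $\log\Delta$ and the size of the circuit.
\end{theorem}

By (iii), each $h_u$ is a network of size $\poly(n)$.
For any linear $\Lambda:\F\to\R$ we can therefore define the \emph{atomic attributions} $\mu(u)=\Lambda(h_u)$, and (ii) gives
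\begin{equation}\label{eq:atomic}
\forall f\in\Net_n,\qquad\Lambda(f)=\sum_{u\in V}\mu(u)f(p_u)\,.
\end{equation}
This is the counterpart of Eq.~\eqref{eq:riesz}.
Its strength lies in (iii): \textbf{any easily computed pattern of values on the exponentially many nodes is realized by a small network.}

\subsection{General case: efficient attributions are sparse}

Let $\Cnt(k,m)$ be the least size of a Boolean circuit that counts the satisfying assignments of a circuit with $k$ inputs, given its description in at most $m$ bits.
Exhaustive search gives $\Cnt(k,m)\le2^k\poly(m)$ for $m\ge k$.

\begin{definition}[Exponential counting hypothesis]
\ECH{} is the statement that, for every $a$, there is $\delta>0$ such that, for all large $k$, some $m\ge k$ satisfies $\Cnt(k,m)>2^{\delta k}m^a$.
\end{definition}

Equivalently, there is no infinite set of values of $k$ on which counting has circuits of size $2^{o(k)}\poly(m)$.
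This is a non-uniform version of the counting exponential time hypothesis~\cite{dell}, stated for arbitrary circuits and not only for CNF formulas.
It holds, for instance, if satisfiability of polynomial-size circuits with $k$ inputs requires size $2^{\Omega(k)}$.

\begin{theorem}[Few atoms matter]\label{th:heavy}
Assume \ECH. For every $a$ there is $a'$ such that the following holds.
Let $\Lambda:\F\to\R$ be linear, and let $d\le n\le\tau$ and $1\le b\le\tau$, with $\tau\ge2$.
Suppose that, for every $s\ge\tau$, a Boolean circuit of size at most $s^a$ computes $\Lambda(f)$ within $2^{-b}$ from any network of size at most $s$ with $\norm f_\infty\le1$.
Then $V_b=\{u\in V:|\mu(u)|\ge2^{-b}\}$ has at most $\tau^{a'}$ elements, and
\[
\Big|\Lambda(f)-\sum_{u\in V_b}\mu(u)f(p_u)\Big|\le\tau^{a'}2^{-b}
\]
for all $f\in\Net_n$ with $\norm f_\infty\le1$.
\end{theorem}

Only one accuracy $\eps=2^{-b}$ is involved, and $\tau$ absorbs the dependence of the algorithm on it.
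For example, a white-box algorithm of cost $\eps^{-o(1)}\poly(n)$ can be replaced by $\eps^{-o(1)}\poly(n)$ model evaluations, with error $\eps^{1-o(1)}\poly(n)$.
Our main result adds that the hypothesis is exactly the right one.

\begin{theorem}[Efficient equals sparse]\label{th:main}
The following statements are equivalent:
\begin{enumerate}
\item[(a)] \ECH{} holds;
\item[(b)] a \texttt{linear} attribution is \texttt{efficient} if and only if it is \texttt{sparse}.
\end{enumerate}
\end{theorem}

Informally, \textbf{access to the weights gives a superpolynomial advantage for some linear attribution if and only if exact counting can be done in subexponential size.}
Under \ECH, there is no analogue of TreeSHAP for deep ReLU networks, for the Shapley value or for any other linear attribution.
A polynomial-time propagation rule that is linear and implementation invariant is a perturbation method.

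\begin{remark}
At low accuracy, bounded attributions need few evaluations for a simpler reason.
If Eq.~\eqref{eq:riesz} holds with total variation $M$, then Hoeffding's inequality and a union bound show that $O(1+nM^2/\eps^2)$ sampled nodes give error $\eps$ on all $f\in\Net_n$ with $\norm f_\infty\le1$.
Th.~\ref{th:heavy} concerns the attempts to do much better than this Monte Carlo rate.
\end{remark}

\section{Applications}

\subsection{Which measures have a tractable closed form}

For a signed measure $\nu$, let $\norm\nu_{\mathrm{BL}}$ be the supremum of $\int g\,\mathrm d\nu$ over the functions $g$ that are bounded by $1$ and $1$-Lipschitz for the norm $\norm\cdot_\infty$ on $[0,1]^d$.

\begin{corollary}[Tractable measures]\label{cor:measures}
Assume \ECH, and let $\phi$ be given by Eq.~\eqref{eq:riesz} with measures of total variation at most $2^{\poly(d)}$.
Then $\phi$ is \texttt{efficient} if and only if, for all $d,n,b,x,j$, there is a finitely supported rational measure $\nu$ with $\poly(n+b)$ bits such that $\norm{\mu_{j,x}-\nu}_{\mathrm{BL}}\le2^{-b}$.
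\end{corollary}

The criterion no longer mentions networks.
It says that \textbf{the sum over linear regions in~\cite{tg} can be evaluated efficiently only when the measure is, up to negligible error, a short list of points.}
Partial dependence over a data set of polynomial size passes the test.
Partial dependence under the uniform distribution fails it as soon as $d\ge2$.
To see this, take for $g$ the distance from an integrated coordinate to the corresponding coordinates of the $Q$ nodes: it vanishes at the nodes and has integral at least $1/(4Q)$.

\subsection{Tractable methods under the classical axioms}

A \emph{staircase} $\gamma$ is a finite sequence of points of $[0,1]^d$, from $x'$ to $x$, in which each step changes at most one coordinate.
Let $\phi^\gamma(f)_j$ be the sum of the increments of $f$ over the steps that change coordinate $j$.

\begin{corollary}[Classification]\label{cor:paths}
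Assume \ECH. An attribution $\phi$ is \texttt{efficient}, \texttt{linear}, \texttt{complete} and \texttt{sensitive} if and only if, for all $d,n,b,x$, there are rational staircases $\gamma_i$ and rational weights $w_i$ with sum $1$, using $\poly(n+b)$ bits in total, such that
\[
\forall f\in\Net_n,\qquad\Big\lVert\phi(x,f)-\sum_iw_i\phi^{\gamma_i}(f)\Big\rVert_\infty\le2^{-b}\,.
\]
For the baseline $0$, no such attribution preserves symmetry.
\end{corollary}

Preserving symmetry~\cite{ig} means that two features receive the same score whenever exchanging them leaves $f$, $x$ and $x'$ unchanged.
The weights may be negative.
Thus \textbf{the only tractable axiomatic methods are combinations of sequential occlusions.}
This gives a precise form to the view of~\cite{tg} that the axioms are restrictive.

\subsection{Extracting the black-box method}

For exact algorithms, the nodes and weights can also be found efficiently.

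\begin{corollary}[From white box to black box]\label{cor:extract}
Assume \ECH. Let $\phi$ be \texttt{linear} and computed exactly, as a vector of fractions, by a deterministic polynomial-time algorithm.
Then a deterministic algorithm finds from $(n,x,j)$, in time $\poly(n)$, nodes and weights such that $\phi(x,f)_j=\sum_iw_if(p_i)$ for all $f\in\Net_n$.
\end{corollary}

The procedure runs the white-box algorithm on synthetic networks only. It never sees the model to be explained.

\subsection{Beyond linearity}

Call $\phi$ \emph{polynomial} if there is $r=\poly(d)$ such that, for all $x,j$ and $f_1,\dots,f_m\in\F$, the map $\lambda\in\Q^m\mapsto\phi(x,\sum_i\lambda_if_i)_j$ is a real polynomial of total degree at most $r$.
Unnormalized Sobol' indices and permutation importance for the squared loss are examples with $r=2$.

\begin{theorem}[Polynomial attributions]\label{th:poly}
Assume \ECH, and let $\phi$ be polynomial and \texttt{efficient}.
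For all $d,n,b,x,j$, there are rational nodes $p_1,\dots,p_Q$ with $\poly(n+b)$ bits in total, and a polynomial $\Pi$, such that
\[
\forall f\in\Net_n,\qquad\big|\phi(x,f)_j-\Pi\big(f(p_1),\dots,f(p_Q)\big)\big|\le2^{-b}\,.
\]
\end{theorem}

\section{Conclusion}

Linearity and continuity make an attribution an integral.
We have shown that, on deep ReLU networks, linearity and efficiency make it a short sum, under an assumption that is necessary as well as sufficient.
The search for good tractable linear attributions can therefore be restricted to choosing nodes and weights.

The result has three limits.
It does not exclude polynomial savings, such as the factor $d$ that backpropagation gains over finite differences.
It concerns algorithms that work for all networks, and our hard instances are deep.
Finally, Th.~\ref{th:heavy} loses a polynomial factor in accuracy.
It would be interesting to know at which depth the result begins to hold, and whether this factor can be removed.

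\appendix

\section{Appendix for Section~\ref{sec:atoms}}\label{app:atoms}

We call a number or a vector \emph{short} if its bit length is polynomial in the parameters at hand.
We use the following polynomial-time algorithms:
\begin{itemize}
\item linear programming~\cite{schrijver};
\item Hermite and Smith normal forms, which give integer kernels, integer solutions of linear systems, and generators of quotients of lattices~\cite{kb};
\item counting the integer points of a rational polygon~\cite{barvinok};
\item simultaneous approximation~\cite[Prop.~1.39]{lll}: given $z\in\Q^D$ and a rational $\alpha\in(0,1)$, find $v\in\Z^D$ and an integer $1\le q\le2^{D^2}\alpha^{-D}$ with $\norm{qz-v}_\infty\le\alpha$.
\end{itemize}

\subsection{Integral functions}

Fix integers $D\ge1$ and $N\ge2$, and let $\mathcal A=\{a\in\Z^D:0<\norm a_1\le N\}$.
A \emph{chamber} is a connected component of the complement of the hyperplanes $a^\perp$, $a\in\mathcal A$.
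If $p$ lies in a chamber, and each $a\cdot y$ is zero or has the sign of $a\cdot p$, then $y$ lies in the closure of that chamber.

Call $F:\R^D\to\R$ \emph{$N$-integral} if it is continuous and, for every $y$, there is $g\in\Z^D$ with $\norm g_1\le N/2$ and $F(y)=g\cdot y$.
Two distinct such linear forms never agree at a point of a chamber.
By continuity and connectedness, $F$ is therefore linear on each closed chamber.

\begin{lemma}[Networks are integral]\label{lem:integral}
For $f\in\Net_n$ there are an integer $1\le\Delta\le2^n$ and a $2^{n+1}$-integral function $F$ on $\R^{d+1}$ such that $F(y,1)=\Delta f(y)$ on $[0,1]^d$.
In particular, $f$ is bounded by $2^n$ and is $2^n$-Lipschitz.
\end{lemma}

\begin{proof}
Multiply every bias by a new last input, and multiply the output by the product $\Delta$ of all denominators.
At a given point, freeze the activations.
Each coefficient of the resulting linear form is $\Delta$ times a sum, over active paths, of products of network coefficients.
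A path uses each coefficient at most once, so this is an integer.
Distinct paths use distinct sets of coefficients.
If the network coefficients are $\alpha_e/\beta_e$, the $\ell_1$ norm of the form is thus at most $\prod_e(|\alpha_e|+\beta_e)\le2^n$.
\end{proof}

\subsection{A network that locates its input}

We use the decomposition of Frank and Tardos~\cite{ft}, with a margin in each comparison.
Let $Q=2^{D^2}(4N)^D$ and $P=\lceil\log_2(16NQ)\rceil$, and let $0<\eta\le2^{-P}$.
On input $y\in\R^D$, set $r_1=y$.
At stage $i$, set $t_i=\norm{r_i}_\infty$ and stop if $t_i=0$. Otherwise:
\begin{enumerate}
\item For each coordinate $j$, set $\rho_0=r_{i,j}+t_i$. For $s=1,\dots,P$, set
\[
\beta_s=\ind[\rho_{s-1}-t_i>\eta t_i]\,,\qquad\rho_s=2(\rho_{s-1}-\beta_st_i)\,.
\]
Let $z_j=-1+\sum_s\beta_s2^{1-s}$.
\item By simultaneous approximation, find $1\le q_i\le Q$ and $v_i\in\Z^D$ with $\norm{q_iz-v_i}_\infty\le1/(4N)$.
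\item Set $r_{i+1}=q_ir_i-t_iv_i$.
\end{enumerate}
The run is \emph{clean} if no comparison has $\eta t_i<\rho_{s-1}-t_i<2\eta t_i$.

\begin{lemma}[Signs and clean runs]\label{lem:ft}
The procedure produces vectors $v_1,\dots,v_k$ with $k\le D$ and $\norm{v_i}_\infty\le Q$, and $t_{i+1}\le t_i/(2N)$.
For $a\in\mathcal A$, the sign of $a\cdot y$ is that of the first non-zero $a\cdot v_i$, and is zero if there is none.
Moreover, there are $2D^2+1$ explicit short margins $\eta$ such that, for every $y$, at least $D^2+1$ of them give a clean run.
\end{lemma}

\begin{proof}
By induction, $0\le\rho_s\le(2+2^s\eta)t_i$.
Since $\rho_0=(z_j+1)t_i+2^{-P}\rho_P$, we get $\norm{z-r_i/t_i}_\infty\le2^{2-P}\le1/(4NQ)$.
Hence
\[
\norm{q_ir_i/t_i-v_i}_\infty\le1/(2N)\,,
\]
which gives the bounds on $v_i$ and $t_{i+1}$.
In a coordinate where $r_i/t_i\in\{0,\pm1\}$, the difference above is an integer, so it vanishes.
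Thus the support of $r_i$ shrinks at each stage, and $k\le D$.
The claim on signs follows from $q_i\,a\cdot r_i=t_i\,a\cdot v_i+a\cdot r_{i+1}$ and $|a\cdot r_{i+1}|\le t_i/2$.

In any run, each $t_i$ and each $\rho_{s-1}-t_i$ equals $a\cdot y$ for some integer vector with $\norm a_\infty\le A$, where $A=2^{P+2}(2Q)^D$ does not depend on $\eta$.
Let $W=(D+1)!\,A^D$.
We claim that the non-zero values $|a\cdot y|$ of such forms lie in at most $D$ intervals $(s/W,s]$.
Otherwise, a greedy choice gives $a_1,\dots,a_{D+1}$ with $0<|a_{l+1}\cdot y|\le|a_l\cdot y|/W$.
By Cramer's rule, these vectors satisfy a non-trivial integer relation with coefficients at most $D!\,A^D$ in absolute value.
If $l$ is the first index in the relation, then $|a_l\cdot y|\le D\cdot D!\,A^D|a_l\cdot y|/W<|a_l\cdot y|$, a contradiction.

A positive ratio $(\rho_{s-1}-t_i)/t_i$ therefore lies in one of at most $D^2$ intervals $(\theta/W,\theta W)$ that depend only on $y$.
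If the run is not clean, $\eta$ lies in one of the intervals $(\theta/(2W),\theta W)$.
Each of these contains at most one of the margins $(2W^2)^{-m}$, $m=1,\dots,2D^2+1$.
\end{proof}

We now simulate the procedure by a network without biases.
At stage $i$, a bit $\beta$ is stored as the number $\beta t_i$.
\begin{itemize}
\item A comparison $w>\eta t_i$ is computed by $(w/\eta-t_i)_+-(w/\eta-2t_i)_+$. This is exact in a clean run.
\item Negation is $t_i-\beta t_i$ and conjunction is a minimum. Hence any Boolean circuit can be run on stored bits, in particular one for Step~2.
\item A bit is passed to the next stage by $\min(\beta t_i,t_{i+1})=\beta t_{i+1}$.
\item If $|w|\le\Gamma t_i$ for a short constant $\Gamma$, then $\beta w=\max(\min(w,\Gamma\beta t_i),-\Gamma\beta t_i)$. Using binary expansions, we can multiply such a $w$ by any stored integer, as in Step~3.
\end{itemize}
We build all $D$ stages. Once $t_i=0$, all bits and products are zero.
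The \emph{locator} consists of one copy of this network for each margin of Lemma~\ref{lem:ft}, with an additional neuron $(t_i)_+$ at each stage.
It can be constructed in time $\poly(D,\log N)$.

\begin{lemma}[Activations determine the chamber]\label{lem:locator}
If every pre-activation of the locator has the same sign in $\{-,0,+\}$ at $y$ and at $y'$, then $a\cdot y$ and $a\cdot y'$ have the same sign for all $a\in\mathcal A$.
\end{lemma}

\begin{proof}
Choose a copy whose run is clean at $y$.
The signs of the two pre-activations of a comparison determine whether it is clean and which bit it returns.
The sign of $t_i$ determines whether the procedure stops.
By induction along the run, this copy is also clean at $y'$ and returns the same vectors $v_i$.
Apply Lemma~\ref{lem:ft}.
\end{proof}

The next proof removes the faulty copies with a median, a device used for approximation in~\cite{lu}.

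\begin{lemma}[Exact synthesis]\label{lem:synth}
There is a polynomial $L$ with the following property.
Given a Boolean circuit that evaluates an $N$-integral function $F$ at integer points with $L(D,\log N)$ bits, one can construct in polynomial time a network that computes $F$ on $\R^D$.
\end{lemma}

\begin{proof}
Consider a clean run, with vectors $v_1,\dots,v_k$. Let $M=4NQ$, let $e_j$ be the standard basis vectors, and define
\[
w_i=\sum_{s\le i}M^{i-s}v_s\,,\qquad\tilde w_i=M^{D+1}w_i+\sum_{j=1}^DM^{D+1-j}e_j\,.
\]
For $a\in\mathcal A$, the sign of $a\cdot\tilde w_i$ is the first non-zero sign among $a\cdot v_1,\dots,a\cdot v_i,a_1,\dots,a_D$, because these integers are at most $NQ<M-1$ in absolute value.
The same is true of $a\cdot(\tilde w_i+e_j)$.
These points therefore lie in one chamber, on which the gradient of $F$ is
\[
g_i=\big(F(\tilde w_i+e_j)-F(\tilde w_i)\big)_{j\le D}\,.
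\]
The closure of this chamber contains $w_1,\dots,w_i$, and for $i=k$ it contains $y$.
Set $g_0=0$. Then $g_i-g_{i-1}$ is orthogonal to $w_1,\dots,w_{i-1}$, so it belongs to the lattice $\mathcal L_i=\Z^D\cap\{v_1,\dots,v_{i-1}\}^\perp$. Moreover,
\[
F(y)=\sum_{i\le k}(g_i-g_{i-1})\cdot y\,.
\]

Let $B_i$ be a $D\times D$ integer matrix whose rows generate $\mathcal L_i$, computed from $v_1,\dots,v_{i-1}$ in polynomial time, with $B_1=I$.
From $v_1,\dots,v_i$ we can compute in polynomial time an integer vector $c_i$ and an integer matrix $T_i$ such that $g_i-g_{i-1}=B_i^\top c_i$ and $B_{i+1}=T_iB_i$.
For $a\in\mathcal L_i$ we have $a\cdot r_i=q_1\cdots q_{i-1}\,a\cdot y$.
Hence $y_i=B_iy$ satisfies $\norm{y_i}_\infty\le\Gamma t_i$ for a short constant $\Gamma$.

At stage $i$, the network can therefore compute the bits of $c_i$ and $T_i$, and then the real quantities $c_i\cdot y_i$ and $y_{i+1}=T_iy_i$.
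The sum $\sum_ic_i\cdot y_i$ equals $F(y)$ in every clean copy.
We output the median over the copies, using a sorting network.
\end{proof}

\subsection{A unimodular fan with fast point location}

A \emph{fan} is a finite family of pointed polyhedral cones, closed under taking faces, in which any two cones meet in a common face.
Let $C$ be a rational simplicial cone with primitive integer generators $u_1,\dots,u_k$. The set
\[
G(C)=\Big\{\beta\in[0,1)^k:\sum_i\beta_iu_i\in\Z^D\Big\}
\]
is a group under addition modulo $1$.
Its order $\mult(C)$ is the absolute determinant of the generators in a basis of the lattice $\Z^D\cap\operatorname{span}C$.
The cone is \emph{unimodular} if $\mult(C)=1$, and \emph{singular} otherwise.

\begin{lemma}[Universal fan]\label{lem:fan}
Let $D\ge2$ and $K=\{y:0\le y_j\le y_D\text{ for all }j<D\}$.
There is a fan $\Sigma$ of unimodular cones with union $K$ such that each cone lies in a closed chamber and has generators with $\poly(D,\log N)$ bits.
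Given a rational $y\in K$, one can find the generators of a cone containing $y$ in time polynomial in $D$, $\log N$ and the bit length of $y$.
\end{lemma}

\begin{proof}
\textbf{First step (Polyhedral cones).}
Start from the faces of $K$, and go through the neurons of the locator in order.
The pre-activation of the current neuron is linear on each current cone.
Replace each cone by the parts on which this pre-activation is $\ge0$, $=0$ and $\le0$. This gives a fan again.
In the final fan, all signs are constant on the relative interior of each cone.
By Lemma~\ref{lem:locator}, each cone lies in a closed chamber.
Evaluating the locator at $y$ and freezing its activations describes the smallest cone containing $y$ by polynomially many short linear constraints.
In particular, all rays have short generators.

\textbf{Second step (Simplicial cones).}
Order the rays lexicographically by their points with $y_D=1$, and take the pulling triangulation~\cite[Sec.~4.3]{drs}.
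It triangulates a cone by joining its first ray to the recursively triangulated faces that do not contain this ray.
It adds no rays and is compatible with faces, so the result is a simplicial fan.
To locate $y$, find the first ray of its cone by linear programming, and subtract from $y$ the largest multiple of a generator of this ray that keeps it in the cone.
Then continue in the face defined by the blocking constraint.
There are at most $D$ rounds, and each applies a short linear map to $y$.

\textbf{Third step (Choice of a pivot).}
We make the cones unimodular by stellar subdivisions, as in~\cite[Sec.~2.6]{fulton}.
We need a rule that is fast and that neighbouring cones apply consistently.

Let $C$ be singular, and order its generators lexicographically.
Let $\kappa(C)$ be the singular face whose indicator vector, as a set of generators, is lexicographically smallest.
A cone with a singular face is singular.
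Hence $\kappa(C)$ is found by scanning the generators in order and deleting each one whose removal leaves a singular face.
All proper faces of $\kappa(C)$ are unimodular, and
\begin{equation}\label{eq:hered}
\kappa(C')=\kappa(C)\quad\text{for every face $C'$ of $C$ that contains $\kappa(C)$.}
\end{equation}

By minimality, a non-zero element of $G(\kappa(C))$ has no zero coordinate.
Each coordinate is thus an injective homomorphism into $\R/\Z$.
So the group is cyclic, of some order $m\ge2$, and each coordinate maps it bijectively onto $\{0,1/m,\dots,(m-1)/m\}$.
Compute a generator $(a_i/m)_i$.
Call a pair $(t,i)$, with $1\le t<m$, \emph{bad} if the fractional part of $ta_i/m$ exceeds $1-1/(2D)$.
Each $i$ belongs to fewer than $m/(2D)$ bad pairs, so the average number of bad pairs per value of $t$ is less than $1$.

For each $i$, the bad pairs with $t$ in a given interval correspond to the integer points $(t,t')$ that satisfy $(1-\frac1{2D})m<ta_i-t'm<m$.
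They can be counted in polynomial time.
Repeatedly halve the range of $t$, keeping a part with average less than $1$.
This finds a value of $t$ with no bad pair, and hence a lattice point of $\kappa(C)$.
Dividing this point by the greatest common divisor of its entries gives a primitive vector
\[
w(C)=\sum_{u_i\in\kappa(C)}\beta_iu_i\,,\qquad0<\beta_i\le1-\frac1{2D}\,.
\]
All choices are made by a fixed deterministic algorithm, so $w(C)$ depends only on $\kappa(C)$.

\textbf{Last step (Unimodular cones).}
For each generator $u_i$ of $\kappa(C)$, let $C_i$ be obtained from $C$ by replacing $u_i$ with $w(C)$.
These cones form the stellar subdivision of $C$, and $\mult(C_i)=\beta_i\mult(C)$.
Define $\Res(C)$ to be the set of faces of $C$ if $C$ is unimodular, and $\bigcup_i\Res(C_i)$ otherwise.

We claim that $\Res(C)$ is a fan with union $C$, whose restriction to any face $C'$ is $\Res(C')$.
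We argue by induction on $\mult(C)$, the unimodular case being clear.
By induction, $\Res(C_i)$ and $\Res(C_l)$ have the same restriction to the common face $C_i\cap C_l$, so the union of the $\Res(C_i)$ is a fan.
If $C'$ omits a generator $u_i$ of $\kappa(C)$, then it is a face of $C_i$, and the induction hypothesis applies.
Otherwise $w(C')=w(C)$ by Eq.~\eqref{eq:hered}, each $C'_i$ is a face of $C_i$, and the induction hypothesis applies again.

By the claim, the fans $\Res(C)$, for $C$ in the fan of the second step, fit together into a fan $\Sigma$.
The initial multiplicities are short, and each level of the recursion multiplies them by at most $1-1/(2D)$. So its depth is polynomial.
Each level multiplies the largest norm of a generator by at most $D$, so the generators stay short.
To locate $y=\sum_i\lambda_iu_i\in C$, pass to a cone $C_i$ that minimizes $\lambda_i/\beta_i$, and repeat.
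\end{proof}

\subsection{Proof of Theorem~\ref{th:atoms}}

Apply Lemma~\ref{lem:fan} with $D=d+1$ and $N=2^{n+1}$.
Let $V$ be the set of primitive generators of $\Sigma$, encoded with a fixed number $\ell$ of bits, and write $u=q_u(p_u,1)$.
Expand $y\in K$ in the generators of a cone that contains it, and set the other coefficients to zero:
\[
y=\sum_{u\in V}H_u(y)\,u\,.
\]
Since $\Sigma$ is a simplicial fan, the functions $H_u$ are well defined, non-negative, continuous, and linear on each cone.
On a full-dimensional cone, the non-zero ones are the rows of the inverse of a short unimodular matrix.
Their gradients are therefore short integer vectors.

For $y\in[0,1]^d$, define $h_u(y)=q_uH_u(y,1)$.
The last coordinate of the expansion gives $\sum_uh_u=1$.
The hyperplanes $2^ny_j=iy_D$, $0\le i\le2^n$, have normals in $\mathcal A$, so each cone lies over one cell of the grid with mesh $2^{-n}$. This proves (i).

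The function $F$ of Lemma~\ref{lem:integral} is linear on each cone, so
\[
\Delta f(y)=\sum_uH_u(y,1)F(u)=\Delta\sum_uh_u(y)f(p_u)\,.
\]
This proves (ii).

For (iii), let $R:\R^D\to K$ replace $y_D$ by $(y_D)_+$ and clip the other coordinates to $[0,(y_D)_+]$.
The function $F_c(y)=\sum_u\Delta q_uc(u)H_u(Ry)$ is $N'$-integral for a short $N'$.
It can be evaluated at an integer point by one point location and at most $D$ calls to the given circuit.
Lemma~\ref{lem:synth}, applied with $N'$, gives a network for $F_c$.
Finally, $F_c(y,1)/\Delta=\sum_uc(u)h_u(y)$ on $[0,1]^d$. \qed

\section{Proofs of main results}\label{app:proofs}

We will use the following \emph{bump argument} several times.
Suppose that $Q$ functions in $\Net_n$ are non-zero on pairwise disjoint sets, and that each has an attribution larger than $2^{-b}$ in absolute value.
Then a weighted sum of evaluations with error at most $2^{-b}$ needs a node in each set, hence at least $Q$ nodes.

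\subsection{Proof of Proposition~\ref{prop:examples}}

We use the right derivative if $x_j<1$ and the left derivative otherwise.
If $x$ has at most $n$ bits, each integer linear form in $(x,1)$ is zero or at least $2^{-n}$ in absolute value.
A coordinate step of length $2^{-2n-2}$ from $x$ therefore stays in the cube and in one closed chamber, for $N=2^{n+1}$.
By Lemma~\ref{lem:integral}, the derivative of every $f\in\Net_n$ equals the corresponding difference quotient.
On the other hand, clipping $y_j-x_j$ to $[-1/m,1/m]$ gives functions that tend uniformly to $0$ and have derivative $1$ at $x$.

The baseline Shapley value is a finite combination of evaluations, so it is \texttt{linear} and \texttt{FSC}.
For $x=(1,\dots,1)$, it gives every vertex $z$ of the cube a weight larger than $4^{-d}$ in absolute value.
Apply the bump argument to the $2^d$ functions $(1-2\norm{y-z}_1)_+$. \qed

\subsection{Proof of Theorem~\ref{th:heavy}}

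Let $\eps=2^{-b}$, and call the circuits in the hypothesis \emph{evaluators}.
In this proof, all polynomials may depend on $a$ and on nothing else.
A \emph{probe of size $s$} is a function $c:V\to[-1,1]$ given as in Th.~\ref{th:atoms}(iii), with a circuit of size at most $s$ and $\Delta\le2^s$.
The network $\sum_uc(u)h_u$ is bounded by $1$, and its image under $\Lambda$ is $\sum_u\mu(u)c(u)$.

\begin{lemma}[Counting with attributions]\label{lem:count}
Let $\chi:V\to\{0,1\}^k$ have a circuit of size at most $s$, and let $c_1,\dots,c_R$ be probes of size $s$, with $R\le s$. Set
\[
Y_{z,i}=\sum_{u:\,\chi(u)=z}\mu(u)c_i(u)\,.
\]
If $\max_i|Y_{z,i}|\ge2^{k+4}\eps$ for every $z\in\{0,1\}^k$, then $\Cnt(k,m)\le\poly(\tau,s,m)$ for all $m\ge k$.
\end{lemma}

\begin{proof}
Given $(z,i)$, construct the network of the probe $c_i\ind[\chi=z]$ and apply an evaluator.
This is done by a circuit of size $\poly(\tau,s,k)$, and it returns $\hat Y_{z,i}$ within $\eps$ of $Y_{z,i}$.
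Let $i(z)$ be the first index that maximizes $|\hat Y_{z,i}|$. Write $Y_z$ and $\hat Y_z$ for the values at this index.
With $\rho=2^{k+3}\eps$, we have $|\hat Y_z|\ge\rho$.

The number $\hat Y_z$ is short, since it is the output of a small circuit.
Rounding $\rho/\hat Y_z$ towards zero, to a fixed polynomial number of binary digits, gives $\omega_z\in[-1,1]$ with $|\omega_z\hat Y_z-\rho|\le\eps$.
Hence $|\omega_zY_z-\rho|\le2\eps$.

Now let $\psi$ be a circuit with $k$ inputs, described in at most $m$ bits. Then
\[
c(u)=\psi(\chi(u))\,\omega_{\chi(u)}\,c_{i(\chi(u))}(u)
\]
is a probe of size $\poly(\tau,s,m)$.
Its circuit contains the first evaluator, and its denominator is the product of the $R$ denominators and a power of two.
Construct its network and apply a second, larger evaluator.
The result is within $\eps$ of $\sum_z\psi(z)\omega_zY_z$.
It is therefore within $(2^{k+1}+1)\eps<\rho/2$ of $\rho\sum_z\psi(z)$.
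Dividing by $\rho$ and rounding gives the exact count.
\end{proof}

Suppose that the hypothesis of the lemma holds with $s$ at most a fixed polynomial in $\tau$ and $k$.
Then $\Cnt(k,m)\le(\tau m)^{a_1}$ for all $m\ge k$ and a constant $a_1$.
By \ECH, either $k$ is bounded or $2^{\delta k}<\tau^{a_1}$. In both cases,
\begin{equation}\label{eq:small}
2^k\le\tau^{a_2}
\end{equation}
for a constant $a_2$ that depends only on $a$ and on the fixed polynomial.
We use this twice.
Each time, $\chi$ is drawn uniformly among the affine maps $\mathbb F_2^\ell\to\mathbb F_2^k$, so that its values are uniform and pairwise independent.

\textbf{First step (Few heavy atoms).}
Let $e(u)=\min(\mu(u)^2,\eps^2)$, and suppose that $\sum_ue(u)\ge2^{3k+11}\eps^2$ for some $k\ge1$.
For a fixed $z$, the sum of $e(u)$ over $\chi^{-1}(z)$ has mean $E\ge2^{2k+11}\eps^2$ and variance at most $\eps^2E$.
By Chebyshev's inequality, it is below $E/2$ with probability at most $4\eps^2/E<2^{-k}$.
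We can thus fix $\chi$ such that
\[
\forall z,\qquad\sigma_z^2:=\sum_{u:\,\chi(u)=z}\mu(u)^2\ge2^{2k+10}\eps^2\,.
\]
Let $c(u)\in\{\pm1\}$ be given by one bit of the value at $u$ of a uniformly random polynomial of degree at most $3$ over $\mathbb F_{2^\ell}$.
These signs are $4$-wise independent.
The bucket sum $Y=\sum_{\chi(u)=z}\mu(u)c(u)$ satisfies $\E Y^2=\sigma_z^2$ and $\E Y^4\le3\sigma_z^4$.
By the Paley--Zygmund inequality, $|Y|\ge\sigma_z/2\ge2^{k+4}\eps$ with probability at least $3/16$.

Take $R=4k+4$ independent sign functions.
All of them fail on a given bucket with probability at most $(13/16)^R<2^{-k}$.
Some choice therefore satisfies the hypothesis of Lemma~\ref{lem:count}, with $s=\poly(\tau,k)$, and Eq.~\eqref{eq:small} follows.
Taking the least $k$ that violates Eq.~\eqref{eq:small}, we conclude that $\sum_ue(u)<A\eps^2$ for some $1\le A\le\poly(\tau)$. In particular,
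\begin{equation}\label{eq:tail}
|V_b|<A\qquad\text{and}\qquad\sum_{u\notin V_b}\mu(u)^2<A\eps^2\,.
\end{equation}

\textbf{Second step (The light atoms are negligible).}
Let $f\in\Net_n$ with $\norm f_\infty\le1$, and set $c(u)=f(p_u)\ind[u\notin V_b]$.
By Lemma~\ref{lem:integral}, $\Delta q_uf(p_u)=F(u)$ is an integer.
By Eq.~\eqref{eq:tail}, the set $V_b$ can be written into a circuit.
So $c$ is a probe of size $\poly(\tau)$.
By Eq.~\eqref{eq:atomic}, the error to be bounded is $|M|$, where $M=\sum_u\mu(u)c(u)$.

Suppose that $|M|\ge32A\,4^k\eps$ for some $k\ge1$.
For a new random $\chi$, each bucket sum has mean $2^{-k}M$ and variance at most $2^{-k}A\eps^2$.
By Chebyshev's inequality and a union bound, the probability that some bucket sum deviates from its mean by more than $2^{-k-1}|M|$ is at most $4\cdot4^kA\eps^2/M^2<1$.
For some $\chi$, all bucket sums are thus at least $2^{-k-1}|M|\ge2^{k+4}\eps$ in absolute value.
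Lemma~\ref{lem:count} applies with $R=1$, and gives Eq.~\eqref{eq:small} with a new constant.
Taking the least $k$ that violates it, we obtain $|M|\le\poly(\tau)\,\eps$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

\textbf{(a) implies (b).}
A \texttt{sparse} attribution is \texttt{efficient}, since a network can be evaluated at a rational point in polynomial time.
Conversely, let $\phi$ be \texttt{linear} and \texttt{efficient}, and let $\Lambda=\phi(x,\cdot)_j$.
Given $n$ and $b$, apply Th.~\ref{th:heavy} with precision $b'=b+\ell+n+1$ and $\tau=b'$.
Its hypothesis holds with an exponent $a$ that depends only on $\phi$.
Thus $|V_{b'}|\le\poly(n+b)$.
The other atoms contribute at most $2^\ell2^{-b'}2^n=2^{-b-1}$ to Eq.~\eqref{eq:atomic}.
Each $|\mu(u)|$ is at most $2^{\poly(n)}$, because a circuit of size $\poly(n)$ approximates $\Lambda(h_u)$.
Rounding the remaining weights to multiples of $2^{-b'}$ makes them short, and adds an error of at most $2^{-b-1}$.

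\textbf{(b) implies (a).}
Suppose that \ECH{} fails.
Then there are $a$ and $k_1<k_2<\cdots$ such that $\Cnt(k_i,m)\le2^{k_i/i}m^a$ for all $m\ge k_i$.
Let $d_i=k_i+\lceil2^{k_i/i}\rceil$, and keep a subsequence on which these numbers are distinct.
In dimension $d_i$, define
\[
\phi(x,f)_j=2^{-k_i}\sum_{z\in\{0,1\}^{k_i}}f(z,0,\dots,0)\,,
\]
and let $\phi=0$ in all other dimensions. This attribution is \texttt{linear}.

By Lemma~\ref{lem:integral}, $\Delta f(z,0,\dots,0)+2^n$ is a non-negative integer with at most $n+2$ bits.
Each bit is computed from $z$ by a circuit that can be built from the network in polynomial time.
Counting the solutions of these circuits gives $\phi$ exactly, in size $2^{k_i/i}\poly(n)$.
Since $2^{k_i/i}\le d_i\le n$, the attribution is \texttt{efficient}.

The functions $\big(1-2\sum_{l\le k_i}|y_l-z_l|\big)_+$ have networks of size $\poly(d_i)$ and attribution $2^{-k_i}$.
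By the bump argument, precision $b=k_i+1$ requires $2^{k_i}$ nodes.
Since $\log d_i=o(k_i)$, the attribution is not \texttt{sparse}. \qed

\subsection{Proof of Corollary~\ref{cor:measures}}

By Lemma~\ref{lem:integral}, an approximation within $2^{-b-n}$ in $\norm\cdot_{\mathrm{BL}}$ gives error at most $2^{-b}$ on $\Net_n$. So the condition is sufficient.

Conversely, let $M\ge1$ bound the total variation, and take the atoms of level $n'=n+b+2+\lceil\log_2M\rceil$, with labels of length $\ell$.
Let $g$ be bounded by $1$ and $1$-Lipschitz.
By Th.~\ref{th:atoms}(i), $\norm{g-\sum_ug(p_u)h_u}_\infty\le2^{-n'}$, and hence
\[
\Big|\int g\,\mathrm d\mu_{j,x}-\sum_u\mu(u)g(p_u)\Big|\le2^{-b-2}\,.
\]
Round each $\mu(u)$ towards zero to a multiple of $2^{-b-\ell-1}$.
This changes the sum by at most $2^{-b-1}$.
By Th.~\ref{th:heavy}, only $\poly(n+b)$ weights remain non-zero, and they are short as in the previous proof. \qed

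\subsection{Proof of Corollary~\ref{cor:paths}}

A combination of staircase methods with weights of sum $1$ satisfies the three axioms, and the axioms pass to the limit $b\to\infty$.
A combination with polynomially many bits can be evaluated in polynomial time. So the condition is sufficient.

For the converse, let $\pi_j$ replace coordinate $j$ by $x'_j$.
\texttt{Sensitivity} and \texttt{Linearity} give $\phi(x,g)_j=\phi(x,g-g\circ\pi_j)_j$.
Fix any $n_1=\poly(n)$.
By Th.~\ref{th:main}, there are nodes and weights with $\poly(n+b)$ bits such that
\begin{equation}\label{eq:occl}
\forall g\in\Net_{n_1},\qquad\Big|\phi(x,g)_j-\sum_pw_{j,p}\big(g(p)-g(\pi_jp)\big)\Big|\le\frac{2^{-b}}{d+1}\,.
\end{equation}
The \emph{standard route} from $x'$ to a point $p$ changes the coordinates $1,\dots,d$ in this order.
The increment of $f$ at its $i$-th step is
\[
S_if(p)=f(p_{\le i},x'_{>i})-f(p_{<i},x'_{\ge i})\,.
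\]
Choose $n_1$ so that $f$ and $S_if$ belong to $\Net_{n_1}$ for all $f\in\Net_n$.

Let $\gamma_0$ be the standard route to $x$.
Let $\gamma_{j,p}$ follow the standard route to $\pi_jp$, step to $p$, return to $x'$ by reversing the standard route to $p$, and then follow $\gamma_0$. Then
\[
\phi^{\gamma_{j,p}}(f)_i-\phi^{\gamma_0}(f)_i=\ind[i=j]\big(f(p)-f(\pi_jp)\big)-\big(S_if(p)-S_if(\pi_jp)\big)\,.
\]
Multiply by $w_{j,p}$, and sum over $j$ and $p$.
By Eq.~\eqref{eq:occl}, the result is within $2^{-b}$ of
\[
\phi(x,f)_i-\sum_j\phi(x,S_if)_j=\phi(x,f)_i-S_if(x)=\phi(x,f)_i-\phi^{\gamma_0}(f)_i\,,
\]
where we used \texttt{Completeness} and $S_if(x')=0$.
It remains to give $\gamma_0$ the weight $1-\sum_{j,p}w_{j,p}$.

Finally, suppose that $\phi$ preserves symmetry, and take $x'=0$ and $x=(1,\dots,1)$.
For a non-empty set $T$, the axioms give each feature of $T$ the score $1/|T|$ in the model $\min_{i\in T}y_i$.
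For a non-empty proper subset $S$ of the features, consider
\[
f_S(y)=\Big(\min_{i\in S}y_i-\max_{i\notin S}y_i\Big)_+=\sum_{T\supseteq S}(-1)^{|T|-|S|}\min_{i\in T}y_i\,.
\]
Both sides equal the length of the set of $t\in[0,1]$ for which $\{i:y_i>t\}=S$.
If $1\in S$, then
\[
\phi(x,f_S)_1=\int_0^1t^{|S|-1}(1-t)^{d-|S|}\,\mathrm dt>4^{-d}\,.
\]
The sets $S$ of size $\lceil d/2\rceil$ that contain $1$ give exponentially many functions that are non-zero on disjoint sets.
By the bump argument $\phi$ is not \texttt{sparse}, which contradicts Th.~\ref{th:main}. \qed

\subsection{Proof of Corollary~\ref{cor:extract}}

Each $\mu(u)$ is a fraction computed in time $\poly(n)$, so it is either zero or at least $2^{-\poly(n)}$ in absolute value.
By Th.~\ref{th:heavy}, at most $A=\poly(n)$ atomic attributions are non-zero.
Identify the labels $u$ with the integers $\bar u\in\{1,\dots,2^\ell\}$.
For a binary prefix $\pi$, Th.~\ref{th:atoms}(iii) and the white-box algorithm compute in polynomial time the moments
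\[
\sum_{u\text{ extends }\pi}\mu(u)\,\bar u^{\,e}\,,\qquad e=0,\dots,A-1\,.
\]
Vandermonde matrices with distinct nodes are invertible.
These moments therefore all vanish if and only if $\mu$ vanishes on the labels that extend $\pi$.
Exploring the tree of prefixes finds the support of $\mu$ with $O(\ell A)$ such tests.
We then compute $\mu(u)=\phi(x,h_u)_j$ on the support, and conclude with Eq.~\eqref{eq:atomic}. \qed

\subsection{Proof of Theorem~\ref{th:poly}}

We may assume $r\ge1$. Let $\Lambda=\phi(x,\cdot)_j$ and $P(c)=\Lambda(\sum_uc(u)h_u)$.
This is a polynomial of degree at most $r$ in $c\in\Q^V$, with at most $2^{(\ell+1)r}$ monomials.
For $f\in\Net_n$ we have $\Lambda(f)=P((f(p_u))_u)$.
Let $\Pi$ consist of the monomials whose coefficient is at least $\theta=2^{-b-(\ell+n+1)r}$ in absolute value.
Since $|f|\le2^n$, replacing $P$ by $\Pi$ causes an error of at most $2^{-b}$.
It remains to bound the set $U$ of variables that appear in $\Pi$.
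We do so by finding one small network at which all the derivatives $\partial_uP$, $u\in U$, are non-negligible.

For $\alpha\in\Z^r$ and $\xi\in\Z^{r\times\ell}$, define
\[
c_{\alpha,\xi}(v)=\sum_{i=1}^r\alpha_i\prod_{l=1}^\ell\big(v_l\xi_{il}+(1-v_l)(1-\xi_{il})\big)\,,\qquad v\in V\,.
\]
This is a standard interpolation device from polynomial identity testing.
For $u\in U$, the polynomial $\Phi_u(\alpha,\xi)=\partial_uP(c_{\alpha,\xi})$ has $m=r(\ell+1)$ variables and degree at most $r$ in each.
The polynomial $\partial_uP$ has a monomial whose coefficient is at least $\theta$ in absolute value.
Set the first rows of $\xi$ equal to the distinct labels in that monomial, and set the remaining rows and the corresponding $\alpha_i$ to zero.
This coefficient then appears in the resulting polynomial in $\alpha$.
Substituting zeros and ones only drops or adds up coefficients.
Hence $\Phi_u$ has a coefficient of absolute value at least $\theta'=\theta(r+1)^{-m}$.

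Let $G=2^{\ell+1}mr$ and $B=(r+1)(G+1)^r$.
Consider a univariate polynomial of degree at most $r$ with a coefficient of absolute value at least $t$.
By Lagrange interpolation, it is smaller than $t/B$ in absolute value at no more than $r$ points of $\{1,\dots,G\}$.
Fixing the variables one at a time, we see that $|\Phi_u|\ge\theta'B^{-m}$ on all but a fraction $mr/G$ of $\{1,\dots,G\}^m$.
By a union bound, one point $(\alpha,\xi)$ works for all $u\in U$.
By Th.~\ref{th:atoms}(iii), $f_0=\sum_vc_{\alpha,\xi}(v)h_v$ has a network of size $\poly(n+b)$.

Define
\[
\Lambda'(f)=\frac{\mathrm d}{\mathrm d\lambda}\Lambda(f_0+\lambda f)\Big|_{\lambda=0}\,.
\]
This functional is linear, because $\Lambda$ is polynomial on finite-dimensional subspaces.
It is a combination of the values $\Lambda(f_0+if)$, $i=0,\dots,r$, with short rational coefficients.
Choose $b'=\poly(n+b)$ with $2^{-b'}\le\theta'B^{-m}$.
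Since $\phi$ is \texttt{efficient}, $\Lambda'$ satisfies the hypothesis of Th.~\ref{th:heavy} at precision $b'$, with $\tau=\poly(n+b)$ and an exponent that depends only on $\phi$.
For $u\in U$ we have $|\Lambda'(h_u)|=|\Phi_u(\alpha,\xi)|\ge2^{-b'}$.
Therefore $|U|\le\poly(n+b)$. \qed

\end{document}
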